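# A SHORT PROOF OF THE OPTIMALITY OF THE FILTERED CONJUGATE RESIDUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad's filtered conjugate residual algorithm computes least-squares polynomial approximations to a filter function, for a nonnegative weight on an interval $[0,\beta]$. Its optimality rests on two orthogonality relations, which are traditionally proved together by induction. This paper gives a self-contained proof without that induction. Whatever the nonzero step lengths, the recurrences produce orthogonal polynomials for some bilinear form. The step lengths used by the algorithm force this form to be the intended one, because they prescribe its functional on one polynomial of each degree. Saad's convergence bound for low-pass filters with a Hermite bridge is also proved directly, with the same constant and without Jackson's theorem.

**Key words.** conjugate residual, conjugate gradient, polynomial filtering, orthogonal polynomials, Chebyshev interpolation

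**AMS subject classifications.** 65F10, 42C05, 41A10

## 1. Introduction.

In information retrieval and in large eigenvalue calculations, one often wants to damp the components of a vector that belong to part of the spectrum of a symmetric matrix $A$. This can be done with matrix-vector products alone if the ideal filter $\psi$ is replaced by a polynomial. Saad [9] observed that the best polynomial of the form $\lambda s(\lambda)$, in a weighted least-squares sense, is obtained by changing one coefficient in the conjugate residual (CR) algorithm. This is the main result of that paper [9, Proposition 2.2].

The substance of the result is a pair of orthogonality relations. In [9] they are taken from Proposition 2.1, which is justified by analogy with the usual CR algorithm. A complete proof must therefore establish them. The classical argument, due to Hestenes and Stiefel [5, Theorem 5:1], carries several families of relations through a simultaneous induction; see also [11, Lecture 38]. Another route starts from orthogonal polynomials and their kernel polynomials [3, 10], or from orthogonal gradients [1], derives short recurrences, and then identifies the coefficients with those of the algorithm.

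The proof given here never evaluates the weighted inner product of two different members of either sequence. We *declare* the residual polynomials to be orthogonal, and then recognize the resulting form by counting degrees. The first step uses the idea behind Favard's theorem [2], that a recurrence supplies its own orthogonality. Greenbaum [4] used a related idea to interpret perturbed conjugate gradient (CG) recurrences, and the connection between CG and moments is developed in [6]. None of these results is assumed below. What we believe to be new is the use of this idea, together with the degree count, to prove the orthogonality relations themselves.

Sections 2.1 and 2.2 contain the algorithm and the complete proof. Sections 2.3 and 2.4 are a separate matter: they give a short proof of the convergence bound [9, Proposition 2.6]. Section 3 extends the orthogonality argument to the ordinary CG and CR algorithms, up to breakdown.

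## 2. Polynomial filtering.

Let $\mathcal P_j$ be the space of real polynomials of degree $\le j$. As in [9, section 2.3], the inner product is

$$\langle p,q\rangle_w=\int_0^\beta p(\lambda)q(\lambda)w(\lambda)\,d\lambda .$$

The weight $w$ is nonnegative and integrable, with positive integral. Thus $\langle\lambda p,p\rangle_w$ and $\langle\lambda p,\lambda p\rangle_w$ are positive for every nonzero polynomial $p$. The filter $\psi$ is any real measurable function with $\|\psi\|_w<\infty$.

### 2.1. The filtered CR algorithm.

The following is Algorithm 2.3 of [9], with $\rho_j$ written for the polynomial called $\tilde\rho_j$ there. We abbreviate

$$\gamma_j=\langle\lambda\rho_j,\rho_j\rangle_w,\qquad \delta_j=\langle\lambda\pi_j,\lambda\pi_j\rangle_w. \tag{1}$$

**Algorithm 2.1.** *Filtered conjugate residual polynomials.*

0. Set $\tilde r_0=p_0=r_0=b-Ax_0$ and $\rho_0=\pi_0=1$.
1. For $j=0,1,\ldots$ Do:
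2. $\quad\tilde\alpha_j=\gamma_j/\delta_j,\qquad \alpha_j=\langle\psi,\lambda\pi_j\rangle_w/\delta_j$
3. $\quad x_{j+1}=x_j+\alpha_jp_j$
4. $\quad\tilde r_{j+1}=\tilde r_j-\tilde\alpha_jAp_j,\qquad \rho_{j+1}=\rho_j-\tilde\alpha_j\lambda\pi_j$
5. $\quad\beta_j=\gamma_{j+1}/\gamma_j$
6. $\quad p_{j+1}=\tilde r_{j+1}+\beta_jp_j,\qquad \pi_{j+1}=\rho_{j+1}+\beta_j\pi_j$
7. EndDo

If $\rho_j$ and $\pi_j$ have degree exactly $j$, then $\gamma_j,\delta_j>0$, so step $j$ is defined and produces two polynomials of degree exactly $j+1$. Hence the algorithm never breaks down, and each of the sequences $\{\rho_j\}$ and $\{\pi_j\}$ is a basis of the polynomials.

Line 6 reads $\pi_{j+1}/\gamma_{j+1}=\pi_j/\gamma_j+\rho_{j+1}/\gamma_{j+1}$. Summing this relation, as in [5], and rearranging line 4 gives

$$\pi_j=\gamma_j\sum_{k=0}^j\frac{\rho_k}{\gamma_k},\qquad \lambda\pi_i=\frac{\delta_i}{\gamma_i}\,(\rho_i-\rho_{i+1}). \tag{2}$$

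### 2.2. Orthogonality and optimality.

**Theorem 2.1** ([9, Proposition 2.2]). *For $w$ and $\psi$ as above, the iterates of Algorithm 2.1 are $x_{j+1}=x_0+s_j(A)r_0$, where*

$$s_j=\alpha_0\pi_0+\cdots+\alpha_j\pi_j\in\mathcal P_j .$$

*The polynomials generated by the algorithm satisfy*

$$\langle\lambda\pi_i,\lambda\pi_j\rangle_w=\langle\lambda\rho_i,\rho_j\rangle_w=0\qquad\text{for } i\ne j. \tag{3}$$

*Moreover, $s_j$ is the unique minimizer of $\|\psi-\lambda s\|_w$ over $s\in\mathcal P_j$.*

*Proof.* The vectors obey the same recurrences as the polynomials, so $\tilde r_j=\rho_j(A)r_0$ and $p_j=\pi_j(A)r_0$. Summing line 3 gives the formula for $x_{j+1}$.

Define a symmetric bilinear form $B$ on polynomials by its values on the basis $\{\rho_j\}$:

$$B(\rho_i,\rho_j)=\begin{cases}\gamma_j,&i=j,\\0,&i\ne j.\end{cases} \tag{4}$$

By the first formula in (2), $B(\rho_i,\pi_j)$ equals $\gamma_j$ for $i\le j$ and $0$ for $i>j$. The second formula then gives

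$$B(\lambda\pi_i,\pi_j)=\frac{\delta_i}{\gamma_i}\bigl[B(\rho_i,\pi_j)-B(\rho_{i+1},\pi_j)\bigr]=\begin{cases}\delta_j,&i=j,\\0,&i\ne j.\end{cases} \tag{5}$$

This is symmetric in $i$ and $j$, so $B(\lambda p,q)=B(p,\lambda q)$ for all polynomials $p,q$. Moving powers of $\lambda$ from one argument to the other yields $B(p,q)=B(pq,1)$.

Now compare the linear functionals $f\mapsto B(f,1)$ and $f\mapsto\langle\lambda f,1\rangle_w$. By (1), (4), and (5), both take the value $\gamma_j$ at $\rho_j^2$ and the value $\delta_j$ at $\lambda\pi_j^2$. The polynomials

$$\rho_0^2,\quad\lambda\pi_0^2,\quad\rho_1^2,\quad\lambda\pi_1^2,\quad\ldots$$

have degrees $0,1,2,3,\ldots$, so they form a basis and the two functionals coincide. Therefore $B(p,q)=\langle\lambda p,q\rangle_w$, and (4) and (5) are the relations (3).

Finally, $\lambda\pi_0,\ldots,\lambda\pi_j$ is an orthogonal basis of $\lambda\mathcal P_j$, and the $\alpha_i$ in line 2 are the Fourier coefficients of $\psi$ in this basis. So $\lambda s_j$ is the orthogonal projection of $\psi$ onto $\lambda\mathcal P_j$, which is the unique best approximation. ∎

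The statement in [9] compares $s_j$ with polynomials of degree $\le j-1$. Theorem 2.1 includes that comparison, since $\mathcal P_{j-1}\subset\mathcal P_j$.

It is worth noting which parts of the classical argument have disappeared. There is no orthogonality hypothesis to propagate, and no separate calculation for the most recent direction. There is also no need to convert $\tilde\alpha_j$ and $\beta_j$ into the Gram–Schmidt coefficients that they turn out to equal. Both relations in (3) come from the single computation (5), and the definitions (1) are used exactly as the algorithm states them.

### 2.3. The base filter function.

Let $0\le\tau_0<\tau_1\le\beta$, and let $m_0,m_1\ge0$ be integers. The low-pass filter $\phi$ of [9] equals $1$ on $[0,\tau_0]$ and $0$ on $[\tau_1,\beta]$. In between, it is the Hermite bridge

$$\phi(\lambda)=\frac12+\eta\Bigl(2\,\frac{\lambda-\tau_0}{\tau_1-\tau_0}-1\Bigr),\qquad \eta(t)=\frac12-\frac{\int_{-1}^t(1+y)^{m_0}(1-y)^{m_1}\,dy}{\int_{-1}^1(1+y)^{m_0}(1-y)^{m_1}\,dy}. \tag{6}$$

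The denominator is a beta integral, equal to $2^{m_0+m_1+1}m_0!\,m_1!/(m_0+m_1+1)!$. The integrand is largest at $y=(m_0-m_1)/(m_0+m_1)$, or is constant if $m_0=m_1=0$. Hence, with $0^0=1$,

$$\eta'_{max}=\max_{[-1,1]}|\eta'|=\frac{(m_0+m_1+1)!}{2\,m_0!\,m_1!}\;\frac{m_0^{m_0}m_1^{m_1}}{(m_0+m_1)^{m_0+m_1}} .$$

### 2.4. Convergence.

Let $E_n(\phi)$ be the uniform distance on $[0,\beta]$ from $\phi$ to $\mathcal P_n$. The bound for $E_n(\phi)$ in [9] can be obtained by interpolation. It is known that Chebyshev interpolation avoids the usual logarithmic loss for suitable functions [8, 12]. Estimating an interpolation error as an alternating sum of divided differences is also an established device; see, for example, [7]. For the filter (6), log-concavity bounds this sum at once.

**Proposition 2.2.** *Let $\phi$ be the filter of section 2.3, let $n\ge0$, and let $q_n\in\mathcal P_n$ interpolate $\phi$ at the zeros of the Chebyshev polynomial $T_{n+1}$, mapped to $[0,\beta]$. Then*

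$$E_n(\phi)\le\|\phi-q_n\|_\infty\le\frac{L}{n+1},\qquad L=\frac{\beta\,\eta'_{max}}{\tau_1-\tau_0}. \tag{7}$$

*In addition, Algorithm 2.1 with $\psi=1-\phi$ satisfies $\|\psi-\lambda s_j\|_w\le 2L\|1\|_w/(j+2)$.*

*Proof.* Substitute $\lambda=\beta(1+t)/2$, and let $f$ and $q$ denote $\phi$ and $q_n$ as functions of $t\in[-1,1]$. Then $g=-f'$ is a positive multiple of $(t-a_0)^{m_0}(a_1-t)^{m_1}$ on an interval $(a_0,a_1)$. It is zero elsewhere, where we also set it to zero at $a_0$ and $a_1$. By (6), $0\le g\le L$.

Put $N=n+1$ and $t_k=\cos\frac{(2k-1)\pi}{2N}$ for $k=1,\ldots,N$. Then $T_N'(t_k)=(-1)^{k-1}N/\sqrt{1-t_k^2}$. Since the Lagrange basis polynomials sum to $1$, at any $t$ other than a node we have

$$f(t)-q(t)=\sum_{k=1}^N\frac{T_N(t)}{T_N'(t_k)}\,\frac{f(t)-f(t_k)}{t-t_k}=\frac{T_N(t)}{N}\int_0^1\sum_{k=1}^N(-1)^kc_k\,du, \tag{8}$$

where $c_k=\sqrt{1-t_k^2}\;g\bigl(t+u(t_k-t)\bigr)\in[0,L]$.

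For fixed $t$ and $u$, the function $y\mapsto\sqrt{1-y^2}\,g(t+u(y-t))$ vanishes outside an interval on which its logarithm is concave. Hence the $c_k$ are nondecreasing up to a largest term $c_m$ and nonincreasing after it. Up to sign, their alternating sum is

$$c_m-(c_{m-1}-c_{m-2}+\cdots)-(c_{m+1}-c_{m+2}+\cdots).$$

Each parenthesis lies in $[0,c_m]$, so the sum has modulus at most $c_m\le L$. Since $|T_N|\le1$, (8) gives (7).

For the last assertion, take $n=j+1$ and define $s\in\mathcal P_j$ by $\lambda s=q_n(0)-q_n$. Because $\phi(0)=1$,

$$\psi-\lambda s=(\phi-q_n)(0)-(\phi-q_n).$$

This is bounded in modulus by $2L/(j+2)$, and Theorem 2.1 completes the proof. ∎

The direct proof also repairs a gap. The bound for $E_n(\phi)$ in [9] is deduced from inequality (23) of that paper, which on $[-1,1]$ reads $E_n(f)\le\omega_f(1/(n+1))$, with $\omega_f$ the modulus of continuity. That inequality fails for general continuous $f$.

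Indeed, let $f$ be odd, with $f(t)=-t$ on $[0,2/5]$ and $f(t)=t-4/5$ on $[2/5,1]$. Then $\omega_f(1/3)=1/3$. However, $f(t)+t/7$ takes the values $\pm12/35$ alternately at $-1,-2/5,2/5,1$. A quadratic cannot change sign three times, so $E_2(f)\ge12/35>1/3$. Proposition 2.2 shows that the bound claimed in [9] for the base filters is nevertheless correct.

## 3. Extensions.

In the orthogonality argument of section 2.2, positivity serves only to exclude breakdown. Let $\ell$ be any linear functional on real polynomials, and run the recurrences for $\rho_j$ and $\pi_j$ with $\gamma_j=\ell(\rho_j^2)$ and $\delta_j=\ell(\lambda\pi_j^2)$.

**Proposition 3.1.** *If $\gamma_j$ and $\delta_j$ are nonzero for $0\le j\le m$, then*

$$\ell(\rho_i\rho_j)=0\quad(0\le i<j\le m+1),\qquad \ell(\lambda\pi_i\pi_j)=0\quad(0\le i<j\le m).$$

*Proof.* Continue the recurrences with the artificial values $\gamma_j=\delta_j=1$ for $j>m$. This does not affect $\rho_0,\ldots,\rho_{m+1}$ or $\pi_0,\ldots,\pi_m$. The exact degrees, the relations (2), (4), and (5), and the identity $B(p,q)=B(pq,1)$ require only that all $\gamma_j,\delta_j$ be nonzero. The functionals $\ell$ and $B(\cdot,1)$ agree at $\rho_j^2$ and $\lambda\pi_j^2$ for $j\le m$, and hence on $\mathcal P_{2m+1}$. This space contains every product in the statement, so (4) and (5) give the result. ∎

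For real symmetric $A$, the choice $\ell(f)=r_0^Tf(A)r_0$ gives the orthogonality of residuals and the conjugacy of directions in CG. The choice $\ell(f)=r_0^TAf(A)r_0$ gives the corresponding relations for the ordinary CR algorithm. Both hold in exact arithmetic as long as the coefficients $\gamma_j,\delta_j$ are nonzero.

## 4. Conclusion.

The orthogonality relations behind the filtered CR algorithm have two separate sources. The shape of the recurrences makes the polynomials orthogonal for some bilinear form. The two inner products computed at each step then determine two more moments of that form, and force them to be the moments of $\lambda w$. Optimality follows by orthogonal projection. For the Hermite bridge filters, the convergence bound of [9] follows from one alternating sum and is already satisfied by the Chebyshev interpolant.
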